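\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\def\bbC{\mathbb C}\def\bbR{\mathbb R}\def\bbP{\mathbb P}\def\bbS{\mathbb S}
\def\sB{\mathscr B}\def\sD{\mathscr D}\def\sL{\mathscr L}\def\sK{\mathscr K}
\def\sP{\mathscr P}\def\sQ{\mathscr Q}\def\sR{\mathscr R}\def\sZ{\mathscr Z}
\def\cM{\mathcal M}\def\cE{\mathcal E}\def\cN{\mathcal N}
\def\CA{\mathfrak C_A(\mathscr D)}
\def\T{\mathrm T}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Set of Rational Minimax Approximants of a Matrix-Valued Function: Dimension Bounds and Universality on the Disk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large the set of rational minimax approximants of an $s\times t$ matrix-valued function can be. The error is measured in the Frobenius norm, all numerators have degree at most $n$, and the common denominator has degree at most $d\ge1$. For a continuous function on a compact set with at least $n+d+2$ points, we prove that this set has Hausdorff dimension at most $2d$, and at most $d$ in the scalar case. We then consider functions analytic in the unit disk and continuous on its closure. For $n\ge d-1$, Ruttan's sufficient optimality condition also forces dimension at most $d$, and an explicit algebraic scalar function attains this value. The dimension $2d$ is attained if $st\ge2$ and $n\ge2d-1$, or if $st\ge9$ and $n\ge d-1$. Finally, for every $n$ and $st>8d(d+1)$, the problem on the disk is universal. Every nonempty compact set of normalized denominators without zeros in the closed disk is exactly the set of optimal denominators of some function. On any such set, the squared error minimized over the numerators can be any prescribed $C^2$ function, up to an additive constant. The last two constructions use Rudin--Carleson interpolation and give no boundary regularity beyond continuity.
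\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}
Rational approximants whose entries share a denominator are used to model multiport frequency responses and to solve nonlinear eigenvalue problems. The poles of such a model are often of interest in themselves, so one would like to know to what extent the minimax criterion determines them.

Fix integers $n\ge0$ and $d\ge1$, and let $F:\sB\to\bbC^{s\times t}$ be continuous on a compact set $\sB\subset\bbC$. We consider the problem of \cite{zhzz:2025} with equal numerator degrees,
\begin{equation}\label{eq:problem}
\eta_{\sB}:=\inf_{R\in\sR}\ \sup_{x\in\sB}\|F(x)-R(x)\|^2,\qquad
\sR:=\{P/q:\ P\in\sP,\ 0\not\equiv q\in\bbP_d\}.
\end{equation}
Here $\|\cdot\|$ is the Frobenius norm, $\bbP_k$ is the space of complex polynomials of degree at most $k$, and $\sP=\bbP_n^{s\times t}$. Our subject is the set $\cM_{\sB}(F)$ of all $R\in\sR$ that attain the infimum. We work in two settings.
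\begin{itemize}
\item $\sB$ is a general compact set with at least $n+d+2$ points.
\item $\sB=\sD$ is the closed unit disk, with boundary $\sL$, and $F\in\CA$. That is, $F$ is continuous on $\sD$ and analytic in its interior.
\end{itemize}

Zhang and Zhang \cite{zhzh:2026} extended Walsh's existence theorem \cite{wals:1931} to \eqref{eq:problem}, together with Kolmogorov's necessary conditions and Ruttan's sufficient condition \cite{rutt:1985}; see \cite{zhan:2026} for the scalar background. Uniqueness is one of the issues they leave open.

Uniqueness is known to fail already for complex scalar approximation. Examples on an interval are due to Lungu \cite{lung:1971} and to Saff and Varga \cite{sava:1978}, and Ruttan \cite{rutt:1977} showed that a real function can have infinitely many best complex approximants. On the disk, Gutknecht and Trefethen \cite{gutr:1983} constructed analytic functions with an arbitrarily large number of best approximants. Thiran and Istace \cite{this:1993} gave uniqueness conditions and further examples, and Ghane and Hassibi \cite{ghha:2026} recently proved that the scalar problem on the disk is NP-hard. We know of no earlier example of a continuum of best approximants on the disk, and of no earlier sharp bound for the dimension of $\cM_{\sB}(F)$.

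{\bf Contributions}. We show that matrix-valued approximants can be nonunique in ways that scalar ones cannot.
\begin{enumerate}
\item[1)] On a general compact set, $\dim\cM_{\sB}(F)\le2d$, and $\dim\cM_{\sB}(F)\le d$ if $s=t=1$ (Theorem \ref{thm:upper}). For $F\in\CA$ and $n\ge d-1$, the bound $d$ holds for all $s,t$ whenever some approximant satisfies Ruttan's condition (Theorem \ref{thm:ruttan}).
\item[2)] For $n\ge d-1$, both bounds $d$ are attained on the disk by
\[
f(x)=x^n+\frac{1-\sqrt{1-x^{n+d+2}}}{x},
\]
with an explicit family of minimax approximants (Theorem \ref{thm:scalar}).
\item[3)] The bound $2d$ is attained in $\CA$ if $st\ge2$ and $n\ge2d-1$, or if $st\ge9$ and $n\ge d-1$ (Theorem \ref{thm:full}). In these examples all denominators in an open set are optimal.
\item[4)] For $st>8d(d+1)$ and every $n$, the optimal denominators of a function in $\CA$ can form any nonempty compact set of normalized polynomials without zeros in $\sD$. On such a set, the least squared error for a given denominator can be any $C^2$ function, up to an additive constant (Theorem \ref{thm:universal}).
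\end{enumerate}

Section \ref{sec:upper} proves the upper bounds and Section \ref{sec:scalar} treats the scalar example. Section \ref{sec:realize} develops a method for prescribing minimax approximants, which is applied in Sections \ref{sec:full} and \ref{sec:universal}. Section \ref{sec:conclude} lists the cases that remain open.

{\bf Notation}. We put $g=st$ and identify $\bbC^{s\times t}$ with $\bbC^g$. The inner product is $\langle X,Y\rangle=X^{\rm H}Y$, and $\bbS$ is the unit sphere. The extreme set $\cE(R)$ consists of the points of $\sB$ at which $\|F-R\|$ is maximal. The dimension of $\cM_{\sB}(F)$ is its Hausdorff dimension in the uniform metric on $\sB$. We write $\int_{\sL}u$ for the mean of $u$ over the circle, and $\|u\|_2$, $\|u\|_\infty$ for the corresponding norms. For $h\in\bbP_k$, the expression $x^k\bar h$ denotes the polynomial that takes these values on $\sL$. Finally,
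\[
\sQ:=\{q\in\bbP_d:\ q(0)=1,\ q\ne0\text{ on }\sD\},\qquad
\Phi_F(q):=\min_{P\in\sP}\ \max_{x\in\sD}\Big\|F(x)-\frac{P(x)}{q(x)}\Big\|^2 .
\]
We regard $\sQ$ as an open subset of $\bbC^d$.

\section{Upper bounds for the dimension}\label{sec:upper}
Two elements of $\sR$ that agree on $\sB$ coincide. So $\cM_{\sB}(F)$ has at most one element if $\eta_{\sB}=0$, and in this section we assume $\eta_{\sB}>0$.

\subsection{Optimality conditions and limiting directions}
We use two results of \cite{zhzh:2026}. Let $R=P/q$ be irreducible and pole-free on $\sB$, and put $E=F-R$.

\emph{The Kolmogorov dual criterion} \cite[Theorem 3.2]{zhzh:2026}. If $R\in\cM_{\sB}(F)$, there is a nonzero positive measure $\mu$ with finite support in $\cE(R)$ such that
\begin{equation}\label{eq:kolm}
\int\Big\langle E,\frac{qG-hP}{q^2}\Big\rangle\,d\mu=0\qquad\forall(G,h)\in\sP\times\bbP_d .
\end{equation}
In the notation of \cite{zhzh:2026}, the masses of $\mu$ are $\omega_k|q(z_k)|^2$.

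\emph{Ruttan's condition} requires distinct points $z_1,\dots,z_r\in\cE(R)$, $r\ge1$, and weights $\omega_k>0$ such that, with $\zeta=\max_{\sB}\|E\|^2$,
\begin{equation}\label{eq:ruttan}
H(G,h):=\sum_{k=1}^r\omega_k\big(\|F(z_k)h(z_k)-G(z_k)\|^2-\zeta|h(z_k)|^2\big)\ge0
\end{equation}
for all $(G,h)\in\sP\times\bbP_d$. It implies $R\in\cM_{\sB}(F)$ \cite[Theorem 4.1]{zhzh:2026}.

We also need a standard rectifiability criterion; compare \cite[Lemma 15.13]{matt:1995}. Let $S$ be a subset of a finite-dimensional real affine space with direction space $V$. A \emph{limiting direction} of $S$ at $v\in S$ is a limit of vectors $(v_j-v)/|v_j-v|$ with $v_j\in S\setminus\{v\}$ and $v_j\to v$.

\begin{lemma}\label{lem:cone}
Suppose that for every $v\in S$ some real-linear map $\pi:V\to\bbR^m$ vanishes at no limiting direction of $S$ at $v$. Then $\dim S\le m$.
\end{lemma}
\begin{proof}
The limiting directions at $v$ form a compact set, so $\pi$ can be taken from a fixed countable dense set of linear maps. There is then an integer $j\ge1$ such that $|v'-v|\le j|\pi(v'-v)|$ for all $v'\in S$ with $|v'-v|\le1/j$. Group the points $v$ according to $(\pi,j)$, and cut each group into countably many pieces of diameter at most $1/j$. Each piece is a Lipschitz image of a subset of $\bbR^m$.
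\end{proof}

Fix $x_0\in\sB$ and write every nonzero $R\in\cM_{\sB}(F)$ in irreducible form $P/q$ with $q(x_0)=1$. Its defect is $\nu=\min\{n-\deg P,d-\deg q\}$, where $\deg P$ is the largest degree of an entry. Let $S_\nu$ be the set of these pairs $(P,q)$ with defect $\nu$. Differences of its elements lie in
\[
V_\nu=\{(G,h)\in\bbP_{n-\nu}^g\times\bbP_{d-\nu}:\ h(x_0)=0\}.
\]
The map $(P,q)\mapsto P/q$ is locally Lipschitz on $S_\nu$, so it suffices to bound $\dim S_\nu$.

For $(P,q)\in S_\nu$ and $(G,h)\in V_\nu$, put $U=(qG-hP)/q^2$. Then
\begin{equation}\label{eq:inj}
U\equiv0\quad\Longrightarrow\quad(G,h)=0 .
\end{equation}
Indeed, if $qG=hP$, irreducibility gives $(G,h)=a(P,q)$ for a polynomial $a$. It is constant because the defect is exactly $\nu$, and it vanishes at $x_0$.

\subsection{Bounds from the Kolmogorov criterion}
The proof of the next theorem is a second-order argument, as in \cite{rutt:1985,this:1993}. Part (ii) rests on the fact, familiar from \cite{anfr:1959}, that the real part of a complex quadratic form is nonpositive on a real subspace of half the dimension.

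\begin{theorem}\label{thm:upper}
Let $F$ be continuous on a compact set $\sB$ with at least $n+d+2$ points. Then
\begin{itemize}
\item[(i)] $\dim\cM_{\sB}(F)\le2d$;
\item[(ii)] if $s=t=1$, then $\dim\cM_{\sB}(F)\le d$.
\end{itemize}
\end{theorem}
\begin{proof}
Fix $(P,q)\in S_\nu$ and a measure $\mu$ as in \eqref{eq:kolm}. Let $(G,h)$ be a limiting direction, obtained from pairs $(P_j,q_j)\in S_\nu$. Put $R_j=P_j/q_j$, and let $U_j$ be the function $U$ associated with $(P_j-P,q_j-q)$. Then
\[
R_j-R=U_j-U_j\,\frac{q_j-q}{q_j}.
\]
On the support of $\mu$ we have $\|F-R_j\|\le\|E\|$, that is, $\|R_j-R\|^2\le2\re\langle E,R_j-R\rangle$. Integrate this inequality and use $\int\langle E,U_j\rangle d\mu=0$. Dividing by $|(P_j-P,q_j-q)|^2$ and passing to the limit gives
\begin{equation}\label{eq:second}
\int\|U\|^2d\mu\le-2\re\int\langle E,U\rangle\frac hq\,d\mu .
\end{equation}

(i) The support of $\mu$ has at least $n+2$ points. Otherwise we could contradict \eqref{eq:kolm} by testing it with a numerator that interpolates $qE$ there. If a limiting direction had $h=0$, then \eqref{eq:second} would force $G=0$, which is impossible for a unit vector. So Lemma \ref{lem:cone} applies to $\pi(G,h)=h$, whose range has real dimension at most $2d$.

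(ii) Put $k=n+d-2\nu$. By \eqref{eq:inj} and a dimension count, $(G,h)\mapsto qG-hP$ maps $V_\nu$ onto $\bbP_k$. Hence
\begin{equation}\label{eq:scalarorth}
\int\bar E\,\frac b{q^2}\,d\mu=0\qquad\forall b\in\bbP_k .
\end{equation}
In particular $\mu$ has at least $k+2$ support points, and the left side of \eqref{eq:second} is positive. On the right side, $Uh/q=Gh/q^2-Ph^2/q^3$ and $Gh\in\bbP_k$. By \eqref{eq:scalarorth}, every limiting direction therefore satisfies
\[
\re Q(h)>0,\qquad Q(h):=\int\bar E\,\frac{Ph^2}{q^3}\,d\mu .
\]
Now $Q$ is a complex quadratic form in at most $d$ variables, so $Q=\ell_1^2+\dots+\ell_d^2$ with complex-linear forms $\ell_j$, possibly zero. If all $\re\ell_j(h)$ vanish, then $Q(h)\le0$. Lemma \ref{lem:cone} thus applies to $\pi(G,h)=(\re\ell_j(h))_{j=1}^d$.
\end{proof}

\subsection{The bound under Ruttan's condition}
We shall use the following consequence of the maximum principle. If $E\in\CA$ and $\|E\|$ attains its maximum at an interior point $z$, then $\langle E(z),E(\cdot)\rangle$ is constant, and hence so is $E$.

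\begin{theorem}\label{thm:ruttan}
Let $F\in\CA$ and $n\ge d-1$. If some approximant satisfies Ruttan's condition on $\sD$, then $\dim\cM_{\sD}(F)\le d$.
\end{theorem}
\begin{proof}
We first show that the points $z_k$ in \eqref{eq:ruttan} lie on $\sL$. Otherwise the certified approximant $P/q$ has a constant error $E\ne0$. Let $1/a$ be a zero of $q$, or let $a=0$ if $q$ is constant. Since $n\ge d-1$, the function $P/q+\epsilon E/(1-ax)$ belongs to $\sR$. It has a smaller error for small $\epsilon>0$, because $\re(1-ax)^{-1}>0$ on $\sD$. This is a contradiction.

Since $H\ge0$, its zero set $\cN$ is a complex subspace. Varying $G$ shows that every $(G,h)\in\cN$ satisfies
\begin{equation}\label{eq:normal}
\sum_k\omega_k\overline{b(z_k)}\,(Fh-G)(z_k)=0\qquad\forall b\in\bbP_n .
\end{equation}
Now let $(P,q)\in S_\nu$ be arbitrary and put $E=F-P/q$. Every term of $H(P,q)$ is nonpositive. Hence $(P,q)\in\cN$, and every $z_k$ is an extreme point of $P/q$. By \eqref{eq:normal}, $r\ge n+2$. So $(G,0)\in\cN$ only if $G=0$, and $\dim_{\bbC}(\cN\cap V_\nu)\le d$.

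All minimax approximants have the same error norm at $z_k$. The limiting directions at $(P,q)$ therefore lie in the real subspace
\[
T=\{(G,h)\in\cN\cap V_\nu:\ \re\langle E(z_k),U(z_k)\rangle=0\ \text{for all }k\}.
\]
We claim that $T\cap\mathrm iT=\{0\}$. This gives $\dim_{\bbR}T\le d$, and Lemma \ref{lem:cone} then completes the proof.

Let $(G,h)\in T\cap\mathrm iT$, and suppose $h\not\equiv0$. Then $\langle E,U\rangle=0$ at every $z_k$. Since $Fh-G=hE-qU$,
\[
0=H(G,h)=\sum_k\omega_k|q(z_k)|^2\|U(z_k)\|^2 .
\]
Thus $U(z_k)=0$ and $(Fh-G)(z_k)=h(z_k)E(z_k)$. Apply \eqref{eq:normal} to both $(P,q)$ and $(G,h)$, and use $|z_k|=1$, to obtain
\begin{equation}\label{eq:both}
\sum_k\omega_k\bar z_k^{\,n}\,b(z_k)E(z_k)=0\qquad\forall b\in q\bbP_n+h\bbP_n .
\end{equation}
Write $q=\gamma q_1$ and $h=\gamma h_1$ with $q_1,h_1$ coprime, and put $m=\max\{\deg q_1,\deg h_1\}\le n+1$. The map $(b_1,b_2)\mapsto q_1b_1+h_1b_2$ on $\bbP_n^2$ has a kernel of dimension $n-m+1$, so its range is $\bbP_{n+m}$. As $\gamma(z_k)E(z_k)\ne0$, \eqref{eq:both} forces $r\ge n+m+2$. The polynomial $q_1G-h_1P$ has degree at most $n+m$ and vanishes at every $z_k$, so it is zero. This contradicts \eqref{eq:inj}. Hence $h=0$, and then $G=0$.
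\end{proof}

\section{A scalar function attaining dimension $d$}\label{sec:scalar}
\begin{theorem}\label{thm:scalar}
Let $s=t=1$, $n\ge d-1$ and $m=n+d+2$. With the principal square root, put
\[
f(x)=x^n+\frac{1-\sqrt{1-x^m}}x\in\CA .
\]
Then $\eta_{\sD}=1$. For every $h\in\bbP_{d-1}$ with $h=x^{d-1}\bar h$ and $\|h\|_\infty\le1/20$, the function
\[
R_h=\frac{x^n+h}{1+xh}
\]
is a minimax approximant of $f$ on $\sD$ and satisfies Ruttan's condition. Moreover, $\dim\cM_{\sD}(f)=d$.
\end{theorem}
\begin{proof}
On $\sL$, put $\xi=xh$, $q=1+\xi$ and $\sigma=\sqrt{1-x^m}$. The symmetry of $h$ gives $x^{n+2}h=x^m\bar\xi=(1-\sigma^2)\bar\xi$. Therefore $x(f-R_h)=(\bar q-\sigma^2\bar\xi)/q-\sigma$, or
\begin{equation}\label{eq:explicit}
\frac q{\bar q}\,x(f-R_h)=1-\sigma-\sigma\,\frac{\xi-\bar\xi+\sigma\bar\xi}{\bar q}.
\end{equation}
From $|1-\sigma^2|=1$ and $\re\sigma\ge0$ we get $2\re\sigma=|\sigma|\sqrt{2+|\sigma|^2}$. Since $|\sigma|\le\sqrt2$,
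\[
|1-\sigma|^2=1-|\sigma|\big(\sqrt{2+|\sigma|^2}-|\sigma|\big)\le1-|\sigma|/2 ,
\]
so $|1-\sigma|\le1-|\sigma|/4$. The last term of \eqref{eq:explicit} has modulus at most $4|\sigma|/19$. Hence $|f-R_h|\le1$ on $\sL$, and so on $\sD$, with equality at the $m$th roots of unity $z_1,\dots,z_m$.

At these points $f=x^n+x^{-1}$. Let $a\in\bbP_n$ and $b=\sum_jb_jx^j\in\bbP_d$. Because $d-1\le n$, the discrete Fourier coefficients of $fb-a$ with indices $n+1,\dots,n+d,n+d+1$ are $b_1,\dots,b_d,b_0$. Parseval's identity gives
\[
\sum_k|(fb-a)(z_k)|^2\ge\sum_k|b(z_k)|^2 .
\]
This is \eqref{eq:ruttan} with equal weights and $\zeta=1$.

The polynomials $h=x^{d-1}\bar h$ form a real space of dimension $d$. The identity
\[
R_h-R_{h'}=\frac{(h-h')(1-x^{n+1})}{(1+xh)(1+xh')}
\]
shows that $h\mapsto R_h$ is bi-Lipschitz. So the dimension is at least $d$, and Theorem \ref{thm:upper} gives equality.
\end{proof}

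For example, every $(x+a)/(1+ax)$ with $-1/20\le a\le1/20$ is a minimax approximant of type $(1,1)$ to $x+(1-\sqrt{1-x^4})/x$ on the disk. Padding $f$ with zero entries preserves \eqref{eq:ruttan}, so Theorem \ref{thm:ruttan} is sharp for all $s$ and $t$.

\section{Prescribing minimax approximants on the disk}\label{sec:realize}
Under Ruttan's condition, all minimax approximants share the certificate points. To obtain larger families, we give each denominator its own set of extreme points. We call a subset of $\sL$ \emph{$\ell$-dense} if it meets every arc of length $\ell$.

\subsection{An interpolation lemma}
Let $\sZ\subset\sL$ be closed and of measure zero. By the Rudin--Carleson theorem, every continuous function on $\sZ$ extends to a function in $\CA$. By Fatou's construction, there is a scalar $\chi\in\CA$ with $\chi=1$ on $\sZ$ and $|\chi|<1$ on $\sD\setminus\sZ$. Both facts are in \cite[Chapter 6]{hoff:1962}.

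The next lemma is an interpolation theorem with a restricted range, in the spirit of \cite{glob:1975}. The idea of constraining an approximant by narrow peaks of the target function appears in \cite{gutr:1983,ghha:2026}.

\begin{lemma}\label{lem:interp}
Let $\Lambda$ be a nonempty compact metric space, let $Y:\Lambda\times\sL\to\bbC^g$ be continuous, and let $\ell>0$. There is $F\in\CA$ with the following properties.
\begin{itemize}
\item[(i)] For every $\lambda\in\Lambda$, the set $\{x\in\sL:F(x)=Y(\lambda,x)\}$ is $\ell$-dense.
\item[(ii)] Suppose that $x\in\sL$, $X\in\bbC^g$ and $\rho$ satisfy $\|X\|\le\rho-1$ and $\|Y(\lambda,x)-X\|\le\rho$ for all $\lambda$. Then $\|F(x)-X\|\le\rho$, with strict inequality unless $F(x)=Y(\lambda,x)$ for some $\lambda$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose finitely many disjoint Cantor sets of measure zero in $\sL$, such that every arc of length $\ell$ contains one of them. Let $\sZ$ be their union. Every nonempty compact metric space is a continuous image of the Cantor set, so there is a continuous $\lambda:\sZ\to\Lambda$ that maps each of these sets onto $\Lambda$. Take $F_0\in\CA$ with $F_0(x)=Y(\lambda(x),x)$ on $\sZ$, and let $A\ge1$ bound $\|F_0\|$. The functions
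\[
\Delta(x)=\min_{\lambda\in\Lambda}\|F_0(x)-Y(\lambda,x)\|,\qquad \Delta_1=\frac{2\Delta}{1+2\Delta}
\]
are continuous on $\sL$ and vanish on $\sZ$. Fix $\tau\in(0,1)$ with $\Delta_1\le\tau$.

For $j\ge0$ let $u_j=((1-\chi)/2)^{1/m_j}$. This function lies in $\CA$, is bounded by $1$, vanishes on $\sZ$, and has positive real part elsewhere. For large $m_j$ we have $|\im u_j|\le\re u_j/(2A)$ everywhere, and $\re u_j>\tau$ on the compact set $\{\Delta_1\ge\tau^{j+2}\}$. Put
\[
u=a+\mathrm ib=(1-\tau)\sum_{j\ge0}\tau^ju_j,\qquad F=(1-u)F_0 .
\]
Then $F=F_0$ on $\sZ$. This proves (i), and it proves (ii) for $x\in\sZ$.

Let $x\in\sL\setminus\sZ$. Then $0<a\le1$ and $A|b|\le a/2$. If $\tau^{k+2}<\Delta_1\le\tau^{k+1}$ for some $k\ge0$, the terms with $j\ge k$ give $a>\tau^{k+1}$. In every case $a>\Delta_1$, which means $(1-a)\Delta<a/2$. Since $F-X=(1-a)(F_0-X)-aX-\mathrm ibF_0$, we conclude that
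\[
\|F(x)-X\|\le(1-a)(\rho+\Delta)+a(\rho-1)+a/2<\rho .\qedhere
\]
\end{proof}

\subsection{Supporting systems}
Let $\sK'\subset\sQ$ be compact and nonempty. We call a continuous map $(q,x)\mapsto N_q(x)\in\bbC^g$ on $\sK'\times\sL$ \emph{balanced} if there are an integer $D$ and a continuous function $w_q(x)>0$ on $\sK'\times\sL$ such that, for all $q\in\sK'$ and $G\in\sP$,
\begin{itemize}
\item $\int_{\sL}\langle N_q,G/q\rangle=0$, and
\item $w_q\langle N_q,G/q\rangle$ is a trigonometric polynomial of degree at most $D$.
\end{itemize}
The first requirement is Kolmogorov's criterion for a fixed denominator. The second lets us pass to $\ell$-dense sets.

A \emph{supporting system} on $\sK'$ consists of functions $R_q=P_q/q$ with $P_q\in\sP$, and $E_q:\sL\to\bbC^g$, both continuous in $(q,x)$, such that
\begin{itemize}
\item[(S1)] $\rho_q:=\|E_q(x)\|$ does not depend on $x$, and $\|R_q\|\le\rho_q-1$ on $\sL$;
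\item[(S2)] $\|R_q+E_q-R_p\|\le\rho_p$ on $\sL$ for all $p,q\in\sK'$;
\item[(S3)] $E_q(x)$ is a positive multiple of $N_q(x)$ for all $(q,x)$, where $N$ is balanced.
\end{itemize}

\begin{lemma}\label{lem:realize}
Let a supporting system on $\sK'$ be given.
\begin{itemize}
\item[(a)] There is $F\in\CA$ with $\Phi_F(q)=\rho_q^2$ for all $q\in\sK'$.
\item[(b)] Let $\rho=\min_{\sK'}\rho_q$, and let $\sK\subset\sK'$ be a nonempty set on which $\rho_p=\rho$. Suppose that a continuous map $C:\bbS\times\sL\to\bbC^g$ has the following properties.
\begin{itemize}
\item[\rm(L1)] $\|C(W,x)-R_p(x)\|\le\rho$ for all $W\in\bbS$, $x\in\sL$ and $p\in\sK$.
\item[\rm(L2)] Whenever $P\in\sP$, $q\in\bbP_d$ has no zero in the open disk, and
\begin{equation}\label{eq:loc}
\|C(W,x)q(x)-P(x)\|\le\rho|q(x)|
\end{equation}
for all $W$ and $x$, the polynomial $q/q(0)$ is an interior point of $\sK'$.
\end{itemize}
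Then there is $F\in\CA$ with $\eta_{\sD}=\rho^2$ and
\[
\{R_p:p\in\sK\}\subset\cM_{\sD}(F)\subset\{R_q:q\in\sK',\ \rho_q=\rho\}.
\]
If $p\in\sK$ and $x\in\cE(R_p)\cap\sL$, then $F(x)$ has the form $R_q(x)+E_q(x)$ or $C(W,x)$.
\end{itemize}
\end{lemma}
\begin{proof}
We first show that the following holds for all small $\ell$, uniformly in $q\in\sK'$ and $G\in\sP$:
\begin{equation}\label{eq:rigid}
\|E_q-G/q\|\le\rho_q\ \text{on an $\ell$-dense set}\quad\Longrightarrow\quad G=0 .
\end{equation}
On that set, $2\re\langle E_q,G/q\rangle\ge\|G/q\|^2$. Hence the real trigonometric polynomial $T=w_q\re\langle N_q,G/q\rangle$ is nonnegative there, and it satisfies $\int_{\sL}T/w_q=0$. Suppose $T\not\equiv0$, and scale it so that $\|T\|_\infty=1$. Bernstein's inequality gives $T\ge-D\ell$, while $\int_{\sL}|T|\ge\|T\|_2^2\ge1/(2D+1)$. If $A^{-1}\le w_q\le A$ on $\sK'\times\sL$, then
\[
0=\int_{\sL}\frac T{w_q}\ge\frac1{A(2D+1)}-2AD\ell ,
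\]
which is false for small $\ell$. So $T\equiv0$, and $G$ vanishes on the $\ell$-dense set. For small $\ell$ this set has more than $n$ points, and \eqref{eq:rigid} follows.

(a) Apply Lemma \ref{lem:interp} with $\Lambda=\sK'$ and $Y(q,\cdot)=R_q+E_q$. By (S1), (S2) and the maximum principle, $\max_{\sD}\|F-R_q\|=\rho_q$. By \eqref{eq:rigid} with $G=P-P_q$, every other numerator $P$ gives a larger error.

(b) We claim that for small $\ell$, if $(P,q)\in\sP\times\sQ$ satisfies \eqref{eq:loc} for each $W$ on some $\ell$-dense set, then $q\in\sK'$. Otherwise take counterexamples with $\ell\to0$, scale them to unit coefficient norm, and pass to a limit $(P,q)\ne0$. The limit satisfies \eqref{eq:loc} for all $W$ and $x$. In particular $q\not\equiv0$, so by Hurwitz's theorem $q$ has no zero in the open disk. By (L2), the denominators of the counterexamples eventually lie in $\sK'$, a contradiction.

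Fix $\ell$ so small that this claim and \eqref{eq:rigid} hold. Apply Lemma \ref{lem:interp} to the disjoint union $\Lambda=\sK'\sqcup\bbS$, with $Y(q,\cdot)=R_q+E_q$ and $Y(W,\cdot)=C(W,\cdot)$. For $p\in\sK$, conditions (S1), (S2) and (L1) give $\max_{\sD}\|F-R_p\|=\rho$, as well as the last assertion of the lemma.

Conversely, let $R\in\sR$ satisfy $\|F-R\|\le\rho$ on $\sD$, and write $R=P/q$ with $q\in\sQ$. The claim gives $q\in\sK'$. Since $\rho\le\rho_q$, \eqref{eq:rigid} gives $R=R_q$. The error of $R_q$ is at least $\rho_q$, so $\rho_q=\rho$ and the error of $R$ equals $\rho$.
\end{proof}

\section{Matrix-valued functions attaining dimension $2d$}\label{sec:full}
In this section we write $q=1+xh$ and $q'=1+xh'$ with $h,h'\in\bbP_{d-1}$, and we index all families by $h$. Primes do not denote derivatives. We take $\sK'=\{1+xh:\|h\|_\infty\le\epsilon_0\}$ with a small $\epsilon_0\in(0,1)$.

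\begin{lemma}\label{lem:local}
Let $R_h=P_h/q$, where $P_h\in\sP$ is continuous in $h$ and one entry of $P_0$ is $ax^n$ with $a\ne0$. Suppose that there are a nowhere vanishing balanced family $N_h$ on $\sK'$ and a constant $c>0$ such that
\begin{equation}\label{eq:convex}
\re\langle N_h,R_{h'}-R_h\rangle\ge c\,\|R_{h'}-R_h\|^2\quad\text{on }\sL
\end{equation}
for all $q,q'\in\sK'$. Then there is $F\in\CA$ such that $R_h\in\cM_{\sD}(F)$ for all sufficiently small $h$.
\end{lemma}
\begin{proof}
Choose $\rho\ge\max\{\sup\|N_h\|/(2c),\,1+\sup\|R_h\|\}$ and put $E_h=\rho N_h/\|N_h\|$. Conditions (S1) and (S3) are clear, and (S2) follows from \eqref{eq:convex} by expanding the square.

For $0<\epsilon<1$ put $C(W,x)=R_0(x)+(\rho-\epsilon)W$. Then (L1) holds with $\sK=\{q\in\sK':\max_{\sL}\|R_h-R_0\|\le\epsilon\}$, which is a neighborhood of $q=1$. If a pair $(P,q)$ satisfies \eqref{eq:loc} for all $W$ and $x$, then $\|P_0q-P\|\le\epsilon|q|$ on $\sL$. In the distinguished entry of $P_0q-P$, the coefficient of $x^{n+j}$ for $j\ge1$ is $a$ times the $j$th coefficient of $q$. So every nonconstant coefficient of $q$ has modulus at most $\epsilon\|q\|_\infty/|a|$. For small $\epsilon$ this gives (L2), and Lemma \ref{lem:realize}(b) applies.
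\end{proof}

\begin{theorem}\label{thm:full}
Suppose that $st\ge2$ and $n\ge2d-1$, or that $st\ge9$ and $n\ge d-1$. Then there is $F\in\CA$ such that $\Phi_F=\eta_{\sD}$ on a neighborhood of $q=1$ in $\sQ$, and $\dim\cM_{\sD}(F)=2d$.
\end{theorem}
\begin{proof}
In each case we construct families as in Lemma \ref{lem:local} such that, for small $\epsilon_0$,
\begin{equation}\label{eq:bilip}
\|R_{h'}-R_h\|\ge\tfrac12|h'-h|\quad\text{on }\sL .
\end{equation}
This gives $\dim\cM_{\sD}(F)\ge2d$, and Theorem \ref{thm:upper} gives equality. Entries of $R_h$ and $N_h$ beyond those specified are set to zero.

\emph{Two entries, $n\ge2d-1$.} Put
\[
R_h=\Big(h+\frac{x^n}{4q},\ \frac{x^n\bar h}{q}\Big).
\]
The numerators have degree at most $n$ because $\deg(hq)\le2d-1$. On $\sL$ write $\xi=xh$ and $y=x^{n+1}/4$. For a complex trigonometric polynomial $\kappa$ of degree at most $2n+2$, define
\[
\beta=\frac{\bar\kappa q-\kappa\bar\xi}{q^2-y},\qquad
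L_h\kappa=\Big(\int_{\sL}\bar\kappa x^j,\ \int_{\sL}\beta x^j\Big)_{j=1}^{n+1}\in\bbC^{2n+2}.
\]
The map $L_h$ is real-linear and continuous in $h$. We have $L_01=0$, since $1/(1-y)$ is analytic in the disk. Moreover $L_0$ is surjective, because
\[
\bar\kappa=(1-y)\sum_{j=1}^{n+1}\big(a_j\bar x^{\,j}+b_j\bar x^{\,j+n+1}\big)
\quad\text{gives}\quad L_0\kappa=(a_j-b_j/4,\ a_j)_{j=1}^{n+1}.
\]
Let $J$ be a right inverse of $L_0$. For small $h$, the polynomial $\kappa=\kappa_h:=1-J(L_hJ)^{-1}L_h1$ lies in $\ker L_h$. It depends continuously on $h$, and $\kappa_0=1$. With this $\kappa$ and the corresponding $\beta$, define $N_h$ by
\[
\langle N_h,X\rangle=q\big(\beta xX_1-\kappa\bar x^{\,n+1}X_2\big).
\]
For small $\epsilon_0$ this family vanishes nowhere. It is balanced, with $w_q=|q^2-y|^2$, because $L_h\kappa=0$.

Put $\delta=q'-q$ and $X=R_{h'}-R_h$. Direct expansion gives
\[
xX_1=\frac{(q^2-y)\delta}{q^2}+\frac{y\delta^2}{q^2q'},\qquad
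\bar x^{\,n+1}X_2=\frac{\bar\delta}q-\frac{\bar\xi\delta}{q^2}-\frac{|\delta|^2}{qq'}+\frac{\bar\xi\delta^2}{q^2q'} .
\]
Hence $|\delta|/2\le\|X\|\le2|\delta|$ for small $\epsilon_0$, and
\[
\langle N_h,X\rangle=(\bar\kappa\delta-\kappa\bar\delta)+\frac{\kappa|\delta|^2}{q'}+\frac{(\beta y-\kappa\bar\xi)\delta^2}{qq'} .
\]
The first term is purely imaginary. At $h=h'=0$, the coefficient of $|\delta|^2$ is $1$, and that of $\delta^2$ has modulus $|y/(1-y)|\le1/3$. So $\re\langle N_h,X\rangle\ge|\delta|^2/2$ for small $\epsilon_0$. This proves \eqref{eq:convex} and \eqref{eq:bilip}.

\emph{Nine entries, $n\ge d-1$.} Put $k=\lfloor d/2\rfloor$ and split $h=u+x^kv$, with $u\in\bbP_{k-1}$ and $v\in\bbP_{d-k-1}$. Here $u=0$ if $d=1$. Put $u^*=x^{k-1}\bar u$ and
\begin{align*}
P_h&=\big(1,\ h,\ v,\ u^*,\ xu^2-2u^*v,\ uv,\ v^2,\ x^n,\ x^n\bar h\big),\\
B_h&=\Big(\frac x{q^2}\big(-h-2u^*v,\ 1-xh,\ 2u^*,\ 2v,\ 1,\ 2x^{k+1},\ x^{2k+1}\big),\ \frac{\bar x^{\,n+1}}{\bar q}\big(\bar h,\ -1\big)\Big).
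\end{align*}
The first seven entries of $P_h$ have degree at most $d-1$, so $P_h\in\sP$. Define $N_h$ by $\langle N_h,X\rangle=qB_h^{\T}X$. The first seven entries of $B_h$ have only positive frequencies, and the last two have only frequencies below $-n$. Thus $N_h$ is balanced, with $w_q=|q|^4$, and it vanishes nowhere.

Write $\Delta h=h'-h$, and similarly for $u$, $u^*$ and $v$. Multiplying out, we find
\[
B_h^{\T}P_{h'}=\frac x{q^2}\big(q'\Delta h-2\,\Delta u^*\Delta v\big)-\frac{\overline{x\Delta h}}{\bar q}.
\]
This vanishes for $h'=h$. With $\delta=x\Delta h/q=q'/q-1$, it follows that
\[
\langle N_h,R_{h'}-R_h\rangle=(\delta-\bar\delta)+\frac{|\Delta h|^2}{\bar qq'}-\frac{2x^k\,\overline{\Delta u}\,\Delta v}{qq'} .
\]
We have $|\Delta h|^2-2\re(x^k\overline{\Delta u}\,\Delta v)=|\Delta u|^2+|\Delta v|^2$. So for small $\epsilon_0$, the real part of the last display is at least $(|\Delta u|^2+|\Delta v|^2)/2$. On the other hand, $R_h(x)$ is a Lipschitz function of $(u(x),v(x))$ near the origin, uniformly in $x\in\sL$. This proves \eqref{eq:convex}, and the entry $1/q$ gives \eqref{eq:bilip}.
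\end{proof}

By Theorem \ref{thm:ruttan}, no minimax approximant of these functions satisfies Ruttan's condition.

\section{Universality}\label{sec:universal}
With more entries, a single value $R_q(x)$ can encode the whole denominator. This allows us to adjust the error of each denominator separately.

\begin{theorem}\label{thm:universal}
Let $n\ge0$ and $st>8d(d+1)$, and let $\sK\subset\sQ$ be compact and nonempty.
\begin{itemize}
\item[(i)] For every real $\varphi\in C^2(\sQ)$ there is $F\in\CA$ such that $\Phi_F-\varphi$ is constant on $\sK$.
\item[(ii)] There is $F\in\CA$ such that the irreducible denominators of its minimax approximants on $\sD$, normalized by $q(0)=1$, are exactly the elements of $\sK$, each occurring once. The extreme sets of these approximants are pairwise disjoint.
\end{itemize}
\end{theorem}

We first define the approximants. For $p=\sum_jp_jx^j\in\sQ$, regard the Fourier coefficients of $p$, $\bar p$ and $|p|^2$ on $\sL$ as functions of $p$. Since $p_0=1$ and the two outer coefficients of $|p|^2$ are $p_d$ and $\bar p_d$, there are $4d$ such functions $\psi_1=1,\psi_2,\dots,\psi_{4d}$. Put $m=4d(d+1)$, and let $\Gamma(p)\in\bbC^m$ list the products $p_j\psi_i(p)$. Define
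\begin{equation}\label{eq:Rp}
R_p=\frac1p\big(\Gamma(p),\ x^n\Gamma(p),\ 0\big)\in\bbC^m\times\bbC^m\times\bbC .
\end{equation}
If $g>2m+1$, the remaining entries of $R_p$, and of $E_q$ below, are zero. One entry of $R_p$ is $1/p$, so this representation is irreducible.

\begin{lemma}\label{lem:system}
Let $\sK'\subset\sQ$ be compact and nonempty, and let $\varphi\in C^2(\sQ)$ be real. For every sufficiently large $c$, the functions \eqref{eq:Rp} belong to a supporting system on $\sK'$ with $\rho_q^2=c+\varphi(q)$, in which {\rm(S2)} is strict for $p\ne q$.
\end{lemma}
\begin{proof}
For $q\in\sK'$ and $p\in\sQ$ put $\delta=p/q-1$, an element of the space $x\bbP_{d-1}/q$. By Taylor's theorem and compactness, there is $M>0$ such that for all $p,q\in\sK'$ and $x\in\sL$,
\begin{equation}\label{eq:M}
\|R_p(x)-R_q(x)\|^2+|\varphi(p)-\varphi(q)-D\varphi(q)(p-q)|\le M\|\delta\|_2^2 .
\end{equation}
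Let $\xi_q\in x\bbP_{d-1}/q$ be determined by $D\varphi(q)(p-q)=-2\re\int_{\sL}\bar\xi_q\delta$ for all $p$. It depends continuously on $q$. Define
\[
\Theta_q(p,x)=M\big(\|\delta\|_2^2+\delta(x)-\overline{\delta(x)}\big)+\Big(\int_{\sL}\bar\xi_q\delta\Big)-\overline{\xi_q(x)} .
\]
The functions $\delta$, $\delta^2$ and $\xi_q$ have mean zero, and $p/q=1+\delta$. This gives the two identities on which the construction rests:
\begin{gather}
\int_{\sL}\frac pq\,\Theta_q(p,\cdot)=0,\label{eq:key1}\\
2\re\big(\Theta_q(p,x)-\Theta_q(q,x)\big)=2M\|\delta\|_2^2-D\varphi(q)(p-q).\label{eq:key2}
\end{gather}

We next write $\Theta_q(p,x)$ as a linear function of $R_p(x)$. Since $\|\delta\|_2^2=\int_{\sL}|p|^2/|q|^2-1$, we have $\Theta_q(p,x)=\sum_i\psi_i(p)b_i(x)$. Here each $|q|^2b_i$ is a trigonometric polynomial of degree at most $d$, independent of $p$ and continuous in $q$. Let $B$ be the vector with entries $x^jb_i/q$, so that $(p/q)\Theta_q=B^{\T}\Gamma(p)$. Let $B_+$ and $B_-$ be the parts of $B$ with positive and with negative frequencies. By \eqref{eq:key1},
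\begin{equation}\label{eq:split}
\frac pq\,\Theta_q(p,\cdot)=(B_++B_-)^{\T}\Gamma(p).
\end{equation}
The frequencies of $|q|^4B_+$ exceed $-2d$, those of $|q|^4B_-$ are below $2d$, and their sum is a trigonometric polynomial of degree at most $2d$. So each is such a polynomial, with coefficients continuous in $q$.

Take $c$ so large that $c+\varphi(q)$ exceeds both $|q|^2(\|B_+\|^2+\|B_-\|^2)$ and $(1+\|R_q\|)^2$ on $\sK'\times\sL$. By the Fej\'er--Riesz theorem,
\[
c+\varphi(q)-|q|^2\big(\|B_+\|^2+\|B_-\|^2\big)=\frac{|\sigma_q|^2}{|q|^6}\quad\text{on }\sL
\]
for a unique $\sigma_q\in\bbP_{4d}$ with $\sigma_q(0)>0$ and no zeros in the open disk. Uniqueness makes $\sigma_q$ continuous in $q$. Define $E_q$ by
\[
\big\langle E_q,(X,X',X'')\big\rangle=q\big(B_+^{\T}X+\bar x^{\,n}B_-^{\T}X'\big)+\frac{x\sigma_q}{q^3}X''.
\]
Then $\|E_q\|^2=c+\varphi(q)$, and (S1) holds. For $(G,G',G'')\in\sP$,
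\[
\big\langle E_q,(G,G',G'')/q\big\rangle=B_+^{\T}G+\bar x^{\,n}B_-^{\T}G'+\frac{x\sigma_qG''}{q^4}.
\]
The first and third terms have only positive frequencies, and the second has only negative ones. So $E_q$ is balanced with $w_q=|q|^8$, which gives (S3).

Finally, \eqref{eq:split} gives $\langle E_q,R_p\rangle=\Theta_q(p,\cdot)$. By \eqref{eq:key2} and \eqref{eq:M},
\begin{align*}
\|R_q+E_q-R_p\|^2&=c+\varphi(q)+D\varphi(q)(p-q)-2M\|\delta\|_2^2+\|R_p-R_q\|^2\\
&\le c+\varphi(p)-M\|\delta\|_2^2 .
\end{align*}
This is (S2), with strict inequality for $p\ne q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Part (i) follows from Lemmas \ref{lem:system} and \ref{lem:realize}(a) with $\sK'=\sK$.

For (ii) we must also exclude denominators with zeros close to $\sL$. Let $\mathscr C(x)$ be the convex hull of $\{R_p(x):p\in\sK\}$, and let $A$ bound $\|R_p(x)\|$ on $\sK\times\sL$. Put
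\[
\gamma=\frac1{2\sqrt{d+1}},\qquad\epsilon=\frac\gamma{4n+1},\qquad\theta=\frac\gamma{A+1}.
\]
Suppose that $P\in\sP$, $0\not\equiv q\in\bbP_d$, and $P(x)/q(x)$ is within $\epsilon$ of $\mathscr C(x)$ at every $x\in\sL$ with $q(x)\ne0$. We claim that
\begin{equation}\label{eq:theta}
\min_{\sL}|q|\ge\theta\max_{\sL}|q| .
\end{equation}
Every point $(X,X',0)$ of $\mathscr C(x)$ satisfies $X'=x^nX$ and $\sum_jx^jX_j=1$, where $X_j$ is the entry corresponding to $p_j\psi_1$. In particular $2\gamma\le\|X\|\le A$. Scale $(P,q)$ so that $\max_{\sL}|q|=|q(z)|=1$ for some $z\in\sL$, and let $U,U'$ be the first two blocks of $P$. Then on $\sL$,
\[
\|x^nU-U'\|\le2\epsilon,\qquad\|U\|\le(A+1)|q|,\qquad\|U(z)\|\ge2\gamma-\epsilon .
\]
Since $\deg U'\le n$, the first inequality bounds each nonconstant coefficient of $U$ by $2\epsilon$ in norm. Hence $\|U\|\ge2\gamma-\epsilon-4n\epsilon=\gamma$ on $\sL$, and the second inequality gives \eqref{eq:theta}.

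Now let
\[
\sK'=\Big\{q\in\sQ:\ \min_{\sL}|q|\ge\frac\theta2\max_{\sL}|q|\Big\}.
\]
Its elements satisfy $\theta/2\le|q|\le2/\theta$ on $\sD$, so it is compact. It contains $\sK$, by \eqref{eq:theta} applied to $R_p$. Choose a smooth $\varphi\ge0$ whose zero set is $\sK$. Take the supporting system of Lemma \ref{lem:system}, with $\rho=\sqrt c$ so large that $2\rho\epsilon>(2A+1)^2$. Define
\[
C(W,x)=(\rho-\tau)W,\qquad\tau=\tau(W,x)=\epsilon-\min_{p\in\sK}\re\langle W,R_p(x)\rangle .
\]
For $p\in\sK$,
\[
\|C-R_p\|^2=\rho^2-2\rho\big(\tau+\re\langle W,R_p\rangle\big)+\|\tau W+R_p\|^2\le\rho^2-2\rho\epsilon+(2A+1)^2<\rho^2 .
\]
So (L1) holds strictly. If $\|C(W,x)-X\|\le\rho$ for all $W$, then $\re\langle W,X\rangle\ge-\tau(W,x)$ for all $W$. By separation, $X$ is then within $\epsilon$ of $\mathscr C(x)$. Thus \eqref{eq:loc} implies \eqref{eq:theta}, which gives (L2). Since $\rho_q=\rho$ exactly when $q\in\sK$, Lemma \ref{lem:realize}(b) yields $F$ with
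\[
\cM_{\sD}(F)=\{R_p:p\in\sK\}.
\]

It remains to compare the extreme sets. Let $p\in\sK$ and $x\in\cE(R_p)\cap\sL$. Both (L1) and, for $q\ne p$, (S2) are strict, so the last assertion of Lemma \ref{lem:realize} forces $F(x)=R_p(x)+E_p(x)$. By strictness again, $x$ is extreme for no other minimax approximant. If two minimax approximants shared an interior extreme point, both errors would be constant, and they would share all of $\sL$. Hence the extreme sets are pairwise disjoint.
\end{proof}

For $d=1$ and $st\ge17$, part (ii) shows that the optimal poles can fill out any nonempty compact subset of $\{|x|>1\}$. Part (i) shows that $\Phi_F$ can have plateaus, strict local maxima, and critical points that are flat to infinite order. We record two further consequences.

\begin{corollary}\label{cor:universal}
Let $n\ge0$ and $st>8d(d+1)$.
\begin{itemize}
\item[(i)] Every nonempty compact subset of $\bbR^{2d}$ is homeomorphic to $\cM_{\sD}(F)$ for some $F\in\CA$.
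\item[(ii)] There is $F\in\CA$ with $\eta_{\mathscr X}<\eta_{\sD}$ for every finite set of nodes $\mathscr X\subset\sD$, interior nodes included.
\end{itemize}
\end{corollary}
\begin{proof}
For (i), place a scaled copy $\sK$ of the set in the open set $\sQ$, and note that $p\mapsto R_p$ is continuous and injective. For (ii), take $\sK$ infinite. A finite set $\mathscr X$ misses one of the disjoint sets $\cE(R_p)$, and the squared error of this $R_p$ on $\mathscr X$ is smaller than $\eta_{\sD}$.
\end{proof}

In contrast, Ruttan's condition always provides a finite set $\mathscr X$ with $\eta_{\mathscr X}=\eta_{\sD}$ \cite[Theorem 4.2]{zhzh:2026}. It was already known that boundary nodes alone can fail without that condition \cite{this:1993,zhan:2026}.

\section{Concluding remarks}\label{sec:conclude}
On the disk, for $n\ge d-1$, the largest dimension of a set of minimax approximants is exactly $d$ for scalar functions and exactly $d$ under Ruttan's condition. Without these restrictions it is exactly $2d$ for nine or more entries, and already for two entries if $n\ge2d-1$. With more than $8d(d+1)$ entries, every nonempty compact subset of $\sQ$ is the set of optimal denominators of some function. In the generality of \cite{zhzh:2026}, the existence theorem therefore cannot be supplemented by finiteness, connectedness or a manifold structure of the solution set.

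Several cases remain open. We have not determined the largest dimension for $2\le st\le8$ and $d-1\le n<2d-1$, nor for $n<d-1$ and $st\le8d(d+1)$, and we have not treated unequal numerator degrees. The number of entries in Theorem \ref{thm:universal} has not been optimized. Finally, the functions of Sections \ref{sec:full} and \ref{sec:universal} come from interpolation on Cantor sets. We do not know whether dimension $2d$ can occur for a function analytic across the circle, or on a finite set of nodes.

{\small
\begin{thebibliography}{99}
\bibitem{anfr:1959} A. Andreotti and T. Frankel, The Lefschetz theorem on hyperplane sections, \emph{Ann. of Math.}, 69 (1959), 713--717.
\bibitem{ghha:2026} R. Ghane and B. Hassibi, Scalar $H_\infty$ rational approximation is NP-hard, arXiv:2612.46146.
\bibitem{glob:1975} J. Globevnik, The Rudin--Carleson theorem for vector-valued functions, \emph{Proc. Amer. Math. Soc.}, 53 (1975), 250--252.
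\bibitem{gutr:1983} M. H. Gutknecht and L. N. Trefethen, Nonuniqueness of best rational Chebyshev approximations on the unit disk, \emph{J. Approx. Theory}, 39 (1983), 275--288.
\bibitem{hoff:1962} K. Hoffman, \emph{Banach Spaces of Analytic Functions}, Prentice-Hall, 1962.
\bibitem{lung:1971} K. N. Lungu, The best approximations by rational functions, \emph{Mat. Zametki}, 10 (1971), 11--15.
\bibitem{matt:1995} P. Mattila, \emph{Geometry of Sets and Measures in Euclidean Spaces}, Cambridge University Press, 1995.
\bibitem{rutt:1977} A. Ruttan, On the cardinality of a set of best complex rational approximations to a real function, in \emph{Pad\'e and Rational Approximation}, Academic Press, 1977.
\bibitem{rutt:1985} A. Ruttan, A characterization of best complex rational approximants in a fundamental case, \emph{Constr. Approx.}, 1 (1985), 287--296.
\bibitem{sava:1978} E. B. Saff and R. S. Varga, Nonuniqueness of best complex rational approximations to real functions on real intervals, \emph{J. Approx. Theory}, 23 (1978), 78--85.
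\bibitem{this:1993} J.-P. Thiran and M.-P. Istace, Optimality and uniqueness conditions in complex rational Chebyshev approximation with examples, \emph{Constr. Approx.}, 9 (1993), 83--103.
\bibitem{wals:1931} J. L. Walsh, The existence of rational functions of best approximation, \emph{Trans. Amer. Math. Soc.}, 33 (1931), 668--689.
\bibitem{zhan:2026} L.-H. Zhang, Optimality conditions for rational minimax approximations: bridging Ruttan's criteria to dual-based methods, arXiv:2602.07862.
\bibitem{zhzh:2026} L.-H. Zhang and C. Zhang, Rational minimax approximations for matrix-valued functions: existence, optimality and algorithms, arXiv:2607.22576.
\bibitem{zhzz:2025} L.-H. Zhang, Y.-N. Zhang, C. Zhang and S. Han, Rational minimax approximation of matrix-valued functions, arXiv:2508.06378.
\end{thebibliography}
}
\end{document}
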